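# Near-Optimal Polynomial-Time Filtering of Lempel–Ziv Compressible Signals in Sharp-Edged Noise

Claude

*Autonomous unpublished manuscript*

*non-linear filters, bounded noise, Lempel–Ziv compression, computational limits*

We give a deterministic polynomial-time Occam filter for signals that are compressible in the sense of Lempel and Ziv. If a signal of $n$ samples has a parsing into $z$ phrases and is corrupted by uniform noise on $[-b,b]$, the mean squared error of the filter is at most $n^{o(1)}b^2z/n$. In the worst case, no filter of any running time improves on the order $b^2z/n$. The upper bound also holds for biased, time-varying and dependent noise of unknown law, provided that the noise is sharp-edged: its conditional density on $[-b,b]$ is bounded above, and bounded below near $\pm b$. More generally, suppose that the noise comes within $\zeta$ of each end of its range with conditional probability of order $\zeta^\alpha$. Then the filter satisfies an oracle inequality in the $2\alpha$-th power of the error. If sparse parity with noise is hard, no polynomial-time filter satisfies that inequality for any smaller power.

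## 1. Introduction

An Occam filter compresses a noisy signal, allowing a loss equal to the strength of the noise, and then decompresses it. Natarajan (1994) introduced these filters and bounded their residual noise in terms of the compressed size of the noisy samples. He advised choosing the representation that best describes the noise-free signal.

This advice leaves a computational problem open. A compression algorithm may describe the noise-free signal very briefly and still fail to find that description under the noise. For piecewise linear functions, Natarajan had an exact algorithm. For the general-purpose representation of Ziv and Lempel (1977), in which a signal is assembled from copies of its own earlier segments, the repeats must be located without ever being seen exactly. Even if the signal merely strings together words from an unknown dictionary, this is a clustering problem in high dimension. With Gaussian noise, there is evidence that efficient clustering cannot match exhaustive search (Even, Giraud and Verzelen, 2024).

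We show that with uniform noise, an efficient filter does match exhaustive search in mean squared error, up to a factor $n^{o(1)}$, on the whole Lempel–Ziv class. Say that two samples *conflict* if they differ by more than twice the amplitude of the noise. Two segments that carry the same signal never conflict, however long they are. This suggests our technique. *Stack the segments that have the fewest conflicts. Treat the stacks as a new, shorter signal, and repeat.*

The result for uniform noise on $[-b,b]$ is as follows. Let $z(g)$ be the number of Lempel–Ziv phrases of a sequence $g$. For every signal $f$, with high probability, the filtered signal $\hat f$ satisfies

$$\sum_i(\hat f_i-f_i)^2\le e^{C\sqrt{\log n}}\,\min_g\Big\{\sum_i(f_i-g_i)^2+b^2z(g)\Big\}. \tag{1}$$

The filter is told only $b$. It never averages the samples in a stack, and (1) remains true for sharp-edged noise whose mean drifts or depends on the past.

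The first part of the paper describes the filter, a knee-point rule for unknown $b$, and two examples. The second part proves a general form of (1), in which the loss is the *square* of the tail function of the noise. It also shows that exhaustive search can replace the square by the first power. For power-law tails, and under a hardness assumption, no efficient filter can lower the power at all. Our constants are large, and we report no experiments.

Among earlier work, Donoho (2002), Weissman and Ordentlich (2005), and Song, Özgür and Weissman (2025) analyze filtering by asymptotically optimal compression of stationary sources. Vereshchagin and Vitányi (2010) and Zafari, Chen and Jalali (2025) treat individual signals, using Kolmogorov complexity or a search for the best codeword. Efficient universal methods compete with sliding-window rules (Weissman et al., 2005), finite-memory filters (Ordentlich et al., 2004), or shift-invariant subspaces (Harchaoui et al., 2018). Sharp edges are known to speed up parametric and smooth estimation (Rangan and Goyal, 2001; Jirak, Meister and Reiß, 2014). We know of no earlier polynomial-time filter with the rate $n^{o(1)}z/n$.

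Several of our ingredients are borrowed. Matching noisy segments is the idea of non-local means (Buades, Coll and Morel, 2005). Comparing rows by their disagreements is used in clustering with missing entries (Xu et al., 2014). The descent through block lengths resembles the block trees of Belazzougui et al. (2021). The lower bound uses the connection between tensor completion and random parity equations of Barak and Moitra (2016).

# Part 1: Application

## 2. Preliminaries

The signal is a fixed real sequence $f=(f_1,\dots,f_n)$ with $n\ge2$. We observe $y=f+\nu$.

A *segment* is a run of consecutive entries. A *parsing* cuts a sequence into phrases, each of which is a single entry or is equal to a segment that starts earlier. We write $z(g)$ for the least number of phrases in a parsing of $g$.

The noise is *regular*, with strength $b$, tail function $\tau$ and constant $\kappa\ge1$, if $|\nu_i|\le b$, the function $\tau:[0,\infty)\to[0,1]$ is non-decreasing, and

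$$\tau(2\zeta)\le\kappa\tau(\zeta),\qquad \tau(\zeta)\le\Pr\{\pm\nu_i>b-\zeta\mid\nu_1,\dots,\nu_{i-1}\}\le\kappa\tau(\zeta). \tag{2}$$

This must hold for all $\zeta\ge0$, both signs, all $i$ and all histories. Note that $\tau(0)=0$. Natarajan's $L_\infty$ theorem allows arbitrary tails, so (2) is more restrictive in that respect. On the other hand, (2) allows dependence, and the law of the noise may vary with time and with the signal.

Regular noise has *edge exponent* $\alpha>0$ if $\tau(\zeta)=c_0\min(1,\zeta/b)^\alpha$. Taking $\zeta>2b$ in (2) shows that $1/\kappa\le c_0\le1$. Uniform noise and the other sharp-edged noise of the abstract have edge exponent 1.

We measure the complexity of the signal by

$$R(f)=\inf_g\Big\{\sum_i\tau(|f_i-g_i|)^2+z(g)\Big\}. \tag{3}$$

Thus $1\le R(f)\le z(f)$.

Fix $c>0$. Our guarantees fail with probability at most $n^{-c}$. The letter $C$ denotes constants that depend only on $\kappa$, $c$ and, where it appears, $\alpha$. The letter $\Lambda$ denotes factors of the form $e^{C\sqrt{\log n}}$. Both may change from line to line. Compressed size is counted in stored pointers and values.

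## 3. The General Algorithm

The compression algorithm receives $y$ and a tolerance $\epsilon>0$. Indices $i$ and $i'$ *conflict* if $|y_i-y_{i'}|>2\epsilon$.

A *class* is a set of indices. For classes $I,I'$ of the same size $w$, put

$$d(I,I')=\frac1w\,\#\{(i,i')\in I\times I': i\text{ and }i'\text{ conflict}\}.$$

The *value* $\theta(I)$ of a class is the median of the $2w$ numbers $y_i\pm\epsilon$, $i\in I$.

The algorithm grows a tree. Each node is a sequence of disjoint classes of a common size, and the root is $(\{1\},\dots,\{n\})$. The tree depends on an integer $z$, a guess at the number of phrases. Put

$$r_j=2^{10+6j},\qquad m_0=n,\qquad m_{j+1}=72\,m_j/r_j.$$

Let $J$ be the least $j$ with $m_j<zr_j^2$, and put

$$L_j=\lceil m_j/(zr_j^2)\rceil,\qquad T=zr_J^2\lceil\log_2n\rceil.$$

The nodes at depth $J$ are the leaves.

To split a node at depth $j<J$, write $r=r_j$ and $L=L_j$. Cut the node into *blocks* of $L$ consecutive positions, the last possibly shorter, and number them $1,\dots,N$. For $3\le a\le N-3$, *zone* $a$ consists of blocks $a-2,\dots,a+2$. Its *color* is $a$ mod 5, so zones of one color are disjoint.

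A *window* of zone $a$ is a run of $3L$ positions inside the zone. Every such window contains block $a$. The *central* window consists of blocks $a-1,a,a+1$. For two windows, $d(W,W')$ is the sum of $d$ over their $3L$ pairs of corresponding classes.

```
Splitting Algorithm
input a node at depth j < J
begin
    for each of the five colors
        while at least 7zr zones of this color are unused
            Among the unused zones choose a leader, r-1 followers, and
            one window of each follower, so as to minimize the sum of
            d(follower's window, leader's central window);
            Call these r windows a group, and mark their zones used;
        Form a child by listing 3L classes for each group, the s-th
        being the union of the s-th classes of the group's r windows;
    Form a sixth child by concatenating the blocks a for which
    zone a is unused or undefined;
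    Discard empty children;
end
```

Each block receives a pointer to its place in a child. That place is inside its window if its zone was used, and inside the sixth child otherwise. A class always points to a class that contains it. Following the pointers from $\{i\}$ therefore leads to a leaf class containing $i$. Let $\theta_i$ be the value of that class.

```
Compression Algorithm
input y, ε
begin
    for z = 1, ..., n
        Grow the tree for z;
        Score each leaf by T plus the sum of d(I,I) over its classes;
        Let B_z be the total score of the leaves;
    Keep a tree of least score, and call that score B;
    Output its pointers and the values of its leaf classes;
    For each i with |θ_i - y_i| > ε, output a correction: the point
    of [y_i - ε, y_i + ε] nearest to θ_i;
end
```

Decompression follows the pointers and applies the corrections. The result $\hat f$ satisfies $\max_i|\hat f_i-y_i|\le\epsilon$, so the algorithm obeys the $L_\infty$ metric. Its Occam filter is obtained by setting $\epsilon=b$.

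## 4. Estimating the Noise Strength

Suppose that the edge exponent $\alpha$ is known, while $b$ is only known to lie in $[1/n,n]$. Below $b$, even samples with equal signal values conflict, and the score $B(\epsilon)$ must rise. Natarajan proposed reading the noise strength from the knee of a plot of compressed size. We use the score instead, and we locate the knee by a supporting line.

```
Calibration Algorithm
input y, α
begin
    for each ε = (1/n)(1 + n^(-1/α))^k in [1/n, n], k = 0, 1, ...
        Run the Compression Algorithm;
        Let ρ(ε) = (B(ε)/n)^(1/(2α));
    Among the ε with ρ(ε) ln n ≤ 1, output the one, ε*, that minimizes
    ln ε + ρ(ε) ln n; report failure if there is none;
end
```

Theorem 2 shows that filtering at $\epsilon^*$ costs nothing in rate when $R(f)\le n^{1-\gamma}$ for a fixed $\gamma>0$.

## 5. Two Examples

Let $f$ be a concatenation of words of length $L$ taken from an unknown dictionary of $k$ real-valued words. Then $z(f)\le kL+n/L$. Under uniform noise, (1) gives mean squared error at most

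$$\Lambda b^2\,(kL/n+1/L).$$

No separation between the words is needed, and the filter is told neither $k$ nor $L$.

Next, let the $\nu_i$ be independent with densities $(1+s_iu/2b)/2b$ for $u\in[-b,b]$, where the numbers $s_i\in[-1,1]$ are unknown. The mean of $\nu_i$ is $s_ib/6$. The case $f\equiv0$, $s\equiv1$ and the case $f\equiv b/3$, $s\equiv-1$ give the same expected samples. Hence every fixed linear filter has mean squared error at least $b^2/36$ in one of them. This noise has edge exponent 1, so (1) holds for every signal and every choice of the $s_i$.

# Part 2: Theory

## 6. The Convergence Bound

**Theorem 1:** The Compression Algorithm runs in polynomial time, and its output has size at most $\Lambda\sqrt{nB}$. Let the noise be regular, fix $\epsilon>0$, and put $\delta=|\epsilon-b|$. For every signal $f$, with probability at least $1-n^{-c}$,

$$B\le\Lambda\big(R(f)+n\tau(\delta)^2\big), \tag{4}$$

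$$\sum_i\tau(|\hat f_i-f_i|)^2+n\tau(\delta)^2\le CB+\Lambda n\,\tau\big((\epsilon-b)_+\big)^2. \tag{5}$$

In particular, for $\epsilon=b$,

$$\sum_i\tau(|\hat f_i-f_i|)^2\le CB\le\Lambda R(f). \tag{6}$$

The proof takes four lemmas. Throughout, put

$$\psi(t)=\tau(|t|+\delta)^2,\qquad \psi_0=\tau\big((\epsilon-b)_+\big)^2.$$

Then $\psi_0\le\psi(0)\le\psi(t)\le1$, and (2) gives

$$\psi(s+t)\le\kappa^2\max\{\psi(s),\psi(t)\}. \tag{7}$$

For classes of size $w$, put

$$D(I,I')=\frac1w\sum_{i\in I}\sum_{i'\in I'}\psi(f_i-f_{i'}),$$

and extend $D$ to windows in the same way as $d$. A reader interested only in known $b$ may take $\delta=\psi_0=0$.

**Lemma 1:** The following hold for every input.

(a) A node at depth $j$ has at most $m_j$ positions. If $j<J$, it has at most $zr_j^2$ blocks. Also, $6^J\le\Lambda$ and $r_J\le\Lambda$.

(b) In a class $I$ of size $w$, at most $\sqrt{w\,d(I,I)}$ indices have $y_i-\epsilon>\theta(I)$. The same bound holds for the indices with $y_i+\epsilon<\theta(I)$.

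(c) The claims of Theorem 1 about time and size are true.

**Proof:** (a) Suppose that a node at depth $j<J$ has at most $m_j$ positions. By the choice of $L$, it has at most $zr^2$ blocks, and hence at most $zr$ groups. The sixth child has at most $35zr+5\le36zr$ blocks. Each child therefore has at most $36zrL$ positions. Since $m_j\ge zr^2$, we have $L\le2m_j/(zr^2)$, so $36zrL\le m_{j+1}$. Finally, $m_{j+1}\le2^{-6j-3}m_j$ gives $m_j\le n2^{-3j^2}$. Hence $J\le\lceil\sqrt{\log_2n}\rceil$.

(b) Suppose that $U$ indices have $y_i-\epsilon>\theta(I)$. At most $w$ of the $2w$ numbers $y_i\pm\epsilon$ exceed their median. So at least $U$ indices $i'$ have $y_{i'}+\epsilon\le\theta(I)$. Each index of the first kind conflicts with each of the second, which gives $U^2\le w\,d(I,I)$. The other case is symmetric.

(c) To find the best group, try each leader, find the cheapest window of every other unused zone of that color, and take the $r-1$ cheapest zones. There are $n$ trees, each with at most $6^{J+1}$ nodes, so the time is polynomial.

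Each node contributes at most $\min(n,T)\le\sqrt{nB}$ pointers or values. The leaf classes have total size at most $6^Jn$. By (b) and Cauchy–Schwarz, there are at most $2\sqrt{6^JnB}$ corrections. □

The nodes depend on the noise, so we need estimates that hold for all nodes at once. Call a node *possible* for $z$ if the splitting procedure could produce it when the groups are chosen arbitrarily. A child at depth $j+1$ is specified by its parent, by whether it is the sixth child, and by a list of at most $zr_j^2$ starting positions. Since $\sum_{j<J}r_j^2\le r_J^2$, there are at most $e^{CT}$ possible nodes.

We may generate the noise from independent uniform variables $\omega_1,\dots,\omega_n$ on $(0,1)$, by letting $\nu_i$ be the $\omega_i$-quantile of its conditional law. Then (2) gives, for all $\zeta\ge0$,

$$\begin{aligned}
\omega_i>1-\tau(\zeta)\ &\Rightarrow\ \nu_i>b-\zeta\ \Rightarrow\ \omega_i\ge1-\kappa\tau(\zeta),\\
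\omega_i<\tau(\zeta)\ &\Rightarrow\ \nu_i<-b+\zeta\ \Rightarrow\ \omega_i\le\kappa\tau(\zeta).
\end{aligned}\tag{8}$$

For a class $I$ of size $w$, fix a median $\mu_I$ of the numbers $f_i$, $i\in I$. For an integer $0\le k\le w$, put

$$\begin{aligned}
N_I^+(k)&=\#\{i\in I:f_i\ge\mu_I,\ \omega_i>1-k/w\},\\
N_I^-(k)&=\#\{i\in I:f_i\le\mu_I,\ \omega_i<k/w\}.
\end{aligned}$$

Each of these has mean at least $k/2$.

**Lemma 2:** There is a constant $K$ such that, with probability at least $1-n^{-c}$, the following hold for every $z$ and every possible node. Here $w$ is the size of the node's classes.

(a) If the node is not a leaf, take any list of pairs of windows, with all the windows in distinct zones of one color. Summing over the list,

$$\sum d\le K\Big(\sum D+T\Big),\qquad \sum D\le K\Big(\sum(d+3Lw\psi_0)+T\Big).$$

(b) If the node is a leaf, then

$$\sum_Id(I,I)\le K\Big(\sum_ID(I,I)+T\Big),\qquad \sum_ID(I,I)\le K\Big(\sum_Id(I,I)+n\psi_0+T\Big).$$

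(c) If the node is a leaf, then for every choice of an integer $k_I\in[0,w]$ and a sign for each class,

$$\sum_I\big(k_I/4-N_I^\pm(k_I)\big)_+\le KT.$$

**Proof:** If $X$ is a sum of independent indicators, Bernstein's inequality gives

$$|X-\mathbf EX|\le\tfrac12\mathbf EX+2u \tag{9}$$

with probability at least $1-2e^{-u}$.

Take $i\ne i'$, ordered so that $t=f_i-f_{i'}\ge0$. We enclose their conflict between two events that depend only on $\omega_i$ and $\omega_{i'}$.

A conflict forces one of the two noise values above $b-(t+2\delta)$ and the other below $-b+(t+2\delta)$. By (8), it therefore implies such an event of probability at most $2\kappa^2\tau(t+2\delta)^2\le2\kappa^4\psi(t)$.

Conversely, put $\zeta=(t/2+b-\epsilon)_+$. The event $\{\omega_i>1-\tau(\zeta),\ \omega_{i'}<\tau(\zeta)\}$ has probability $\tau(\zeta)^2$ and forces a conflict. Since $t+\delta\le2\zeta+3(\epsilon-b)_+$, we have $\psi(t)\le\kappa^6(\tau(\zeta)^2+\psi_0)$.

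Now fix a set $P$ of disjoint pairs of indices. Let $X_P$ be the number of its pairs that conflict, and let $\Psi_P$ be the sum of $\psi(f_i-f_{i'})$ over $P$. The enclosing events are independent across pairs. By (9), with probability at least $1-4e^{-u}$,

$$X_P\le C(\Psi_P+u),\qquad \Psi_P\le C(X_P+|P|\psi_0+u). \tag{10}$$

Number the elements of every class by $0,\dots,w-1$. Following Hoeffding (1963), we split the sums into sums over disjoint pairs.

For (a), fix a residue $s$ mod $w$. In every pair of corresponding classes, pair element $v$ of the first with element $v+s$ of the second. All these pairs are disjoint. Averaging (10) over $s$ gives (a), with $u$ in place of $T$.

For (b), pair distinct elements $v,v'$ of the same class whenever $v+v'\equiv s$, and average over $s$. The terms with $v=v'$ contribute nothing to $d$, and at most 1 per class to $D$. A leaf has at most $T$ classes.

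For (c), apply (9) to $\sum_IN_I^\pm(k_I)$. This gives $\sum_I(k_I/4-N_I^\pm(k_I))\le2u$. Once this holds for all choices, resetting $k_I$ to zero in the negative terms gives the bound on the positive parts.

For each $z$, the number of nodes, lists, residues and choices involved is at most $e^{CT}$. Take $u=C'T$ with $C'$ large. Since $T\ge\log_2n$, a union bound over all of these and all $z$ completes the proof. □

We assume from now on that the conclusions of Lemma 2 hold. The next lemma says that a low score certifies a small residual noise.

**Lemma 3:** For every $z$, the tree for $z$ satisfies

$$\sum_i\psi(f_i-\theta_i)\le C(B_z+6^Jn\psi_0).$$

**Proof:** Let $I$ be a leaf class of size $w$. Write $\mu=\mu_I$, $\theta=\theta(I)$ and $s=|\mu-\theta|$. For each $i\in I$, at least half of the $i'\in I$ have $|f_i-f_{i'}|\ge|f_i-\mu|$. Hence

$$w\psi(0)\le\sum_{i\in I}\psi(f_i-\mu)\le2D(I,I). \tag{11}$$

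Suppose that $\theta\le\mu$. The other case is symmetric and uses $N_I^-$. Put

$$k=\lfloor w\,\tau((s-\delta)_+)\rfloor,\qquad \gamma_I=(k/4-N_I^+(k))_+.$$

If an index $i$ is counted by $N_I^+(k)$, then $k\ge1$ and so $s>\delta$. By (8), $\nu_i>b-s+\delta\ge\epsilon-s$, and therefore $y_i-\epsilon>\theta$. Lemma 1(b) now gives $k\le4\sqrt{w\,d(I,I)}+4\gamma_I$. Since $\gamma_I\le w$,

$$w\,\tau((s-\delta)_+)^2\le(k+1)^2/w\le48\big(d(I,I)+\gamma_I+1\big).$$

Also $\psi(s)\le\kappa^4\big(\tau((s-\delta)_+)^2+\psi(0)\big)$. Combining these with (7) and (11),

$$\sum_{i\in I}\psi(f_i-\theta)\le C\big(D(I,I)+d(I,I)+\gamma_I+1\big).$$

By Lemma 2(b) and (c), the sum of this over the classes of one leaf is at most $C(\sum_Id(I,I)+T+n\psi_0)$. There are at most $6^J$ leaves, and each $\theta_i$ is the value of a leaf class containing $i$. Summing over the leaves proves the lemma. □

It remains to show that the greedy choices produce a low score. They can be wrong, and a stack can mix different signal values. We show that each level multiplies the accumulated damage by only a constant and adds a small term.

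**Lemma 4:** For every sequence $g$, with $z=z(g)$,

$$B_z\le\Lambda\Big(\sum_i\psi(f_i-g_i)+z\Big).$$

**Proof:** To each node $(I_1,\dots,I_m)$ at depth $j$ we attach a *reference* $h=(h_1,\dots,h_m)$, which is a concatenation of at most $zr_j$ segments of $g$. Its *cost* is

$$A=\sum_p\sum_{i\in I_p}\psi(f_i-h_p).$$

The root has reference $g$. We claim that every child of a node of cost $A$ has a reference of cost at most $C(A+r_jT)$.

Each child's reference will be a concatenation of at most $36zr$ disjoint runs of $h$. It then consists of at most $37zr\le zr_{j+1}$ segments of $g$, as required. For the sixth child, restrict $h$ to that child's blocks, which costs at most $A$. For the other children, fix a color. Let $e_a$ be the part of $A$ contributed by zone $a$. Then $\sum_ae_a\le A$ and $e_a\ge3Lw\psi_0$.

*Step 1: charging the fluctuations to zones.* For windows $W,W'$ in distinct zones $a,a'$, put

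$$x(W,W')=\max\{0,\ d-KD,\ D-K(d+3Lw\psi_0)\},$$

where $d$ and $D$ are evaluated at $(W,W')$. By Lemma 2(a), any list of pairs that uses no zone twice has $\sum x\le2KT$.

Scan all pairs in decreasing order of $x$, accepting a pair if neither of its zones is in a pair already accepted. Let $\beta_a$ be the $x$ of the accepted pair that uses zone $a$, or 0 if there is none. A rejected pair shares a zone with an accepted pair whose $x$ is at least as large. Hence, for all pairs,

$$x(W,W')\le\beta_a+\beta_{a'},\qquad\text{and}\qquad\sum_a\beta_a\le4KT. \tag{12}$$

*Step 2: there are few types of zone.* Call a zone *clean* if it lies inside one of the segments that make up $h$. All but at most $zr$ zones of our color are clean.

The reference on a clean zone $a$ is a segment of $g$ of length $5L$. Let its leftmost occurrence in $g$ start at $s_a$. That occurrence contains the last position $v$ of some phrase. Otherwise it would lie inside a copied phrase and would also occur earlier. Give the zone the *type* $(v,\lfloor(v-s_a)/L\rfloor)$. There are at most $5z$ types.

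If zones $a$ and $l$ have the same type, then $|s_a-s_l|<L$. So some window $W$ of zone $a$ has the same reference as the central window $W_l$ of zone $l$. By (7), $D(W,W_l)\le\kappa^2(e_a+e_l)$. Put $\phi_a=K\kappa^2e_a+\beta_a$. Then (12) gives

$$d(W,W_l)\le\phi_a+\phi_l. \tag{13}$$

*Step 3: the greedy groups are cheap.* Sort the clean zones so that $\phi_{(1)}\le\phi_{(2)}\le\cdots$. Suppose that $k$ groups have been formed and another is about to be formed. The stopping rule shows that there are at least $kr+6zr$ clean zones.

Among the first $kr+5zr$ of them, at least $5zr$ are unused. So some $r$ of these unused zones share a type. By (13), they can form a group whose total $d$ is at most

$$2r\,\phi_{(kr+5zr)}\le2\sum_{s=1}^r\phi_{(kr+5zr+s)}.$$

The chosen group is at least as cheap. The ranges of summation are disjoint for different $k$. Hence the total $d$ of all chosen groups is at most $2\sum_a\phi_a\le C(A+T)$.

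For a follower $a$ with leader $l$, let $d_a$ and $D_a$ be the values of $d$ and $D$ on their two chosen windows. By (12), $D_a\le K(d_a+e_a)+\beta_a+\beta_l$. A leader has fewer than $r$ followers, so

$$\sum_{\text{followers}}D_a\le C(A+rT). \tag{14}$$

*Step 4: the new reference.* In each group, take the follower $a^*$ with the least $D_a+e_a$. Use the reference on its window for the whole group.

An index in the group can be joined to this reference by passing through an index in the leader's corresponding class, and then through an index in the corresponding class of $a^*$. Apply (7) twice, and average over the two intermediate indices. The window of follower $a$ then costs at most $\kappa^4(D_a+D_{a^*}+e_{a^*})$. The leader's window needs only the second intermediate index, and costs at most $\kappa^2(D_{a^*}+e_{a^*})$.

By the choice of $a^*$, the group costs at most $3\kappa^4\sum(D_a+e_a)$, summed over its followers. With (14), this proves the claim.

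It follows that every leaf has cost

$$A\le C^J\Big(\sum_i\psi(f_i-g_i)+r_JT\Big).$$

By (7), $\sum_ID(I,I)\le2\kappa^2A$. By Lemma 2(b), the score of the leaf is therefore at most $C(A+T)$. There are at most $6^J$ leaves. The factors $6^J$, $C^J$, $r_J$ and $T/z$ are all at most $\Lambda$. □

**Proof of Theorem 1:** The event of Lemma 2 does not depend on $g$, and $B$ is the least of the $B_z$. Since $\psi(t)\le\kappa^2(\tau(|t|)^2+\tau(\delta)^2)$, Lemma 4 gives (4).

The number $f_i$ lies within $\delta$ of the interval $[y_i-\epsilon,y_i+\epsilon]$, and $\hat f_i$ is the projection of $\theta_i$ onto that interval. Hence $|\hat f_i-f_i|\le|\theta_i-f_i|+\delta$, and so

$$\tau(|\hat f_i-f_i|)^2+\tau(\delta)^2\le2\psi(f_i-\theta_i).$$

Lemma 3 now gives (5). □

**Corollary:** If the noise has edge exponent $\alpha$ and $\epsilon=b$, then

$$\sum_i|\hat f_i-f_i|^{2\alpha}\le\Lambda\,\inf_g\Big\{\sum_i|f_i-g_i|^{2\alpha}+b^{2\alpha}z(g)\Big\} \tag{15}$$

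with probability at least $1-n^{-c}$, and also in expectation. The case $\alpha=1$ is (1).

**Proof:** We always have $|\hat f_i-f_i|\le2b$. On $[0,2b]$ we have $(t/b)^{2\alpha}\le C\tau(t)^2$, and for all $t\ge0$ we have $\tau(t)^2\le(t/b)^{2\alpha}$. Apply (6). For the expectation, take $c=1$. The event of failure then contributes at most $(2b)^{2\alpha}$. □

**Remark 1:** The first inequality in (6) holds for every signal, compressible or not, and $B$ is computed from the data. Given $\kappa$, the filter thus certifies its own error, to within a bound of $\Lambda R(f)$. In Gaussian noise, a bound on total squared error that is valid for all signals cannot be of smaller order than $\sqrt n$ (Li, 1989).

**Remark 2:** The parsing was used only in Step 2, which needs $z$ positions such that every segment of $g$ has an occurrence containing one of them. Such a set is a string attractor in the sense of Kempa and Prezza (2018). Theorem 1 therefore holds with $z(g)$ replaced by the size of the smallest attractor.

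## 7. The Knee Point

**Theorem 2:** Let the noise have known edge exponent $\alpha$ and unknown strength $b\in[1/n,n]$. Fix $\gamma>0$ and suppose that $R(f)\le n^{1-\gamma}$. For all sufficiently large $n$, with probability at least $1-n^{-c}$, the Calibration Algorithm returns $\epsilon^*$ with

$$|\epsilon^*-b|\le b\,\big(\Lambda R(f)/n\big)^{1/(2\alpha)},$$

and the filter run at $\epsilon^*$ satisfies $\sum_i\tau(|\hat f_i-f_i|)^2\le\Lambda R(f)$.

**Proof:** The grid has polynomially many points. By applying Theorem 1 with a larger $c$, we may assume that (4) and (5) hold at all of them. Call $\epsilon$ *admissible* if $\rho(\epsilon)\ln n\le1$.

Let $\epsilon_0$ be the largest grid point not exceeding $b$. Then $n\tau(b-\epsilon_0)^2\le1$, so (4) gives $B(\epsilon_0)\le\Lambda R(f)$. Thus $\epsilon_0$ is admissible for large $n$.

For an admissible $\epsilon<b$, (5) gives $n\tau(b-\epsilon)^2\le CB(\epsilon)$. This means $1-\epsilon/b\le C\rho(\epsilon)$. For large $n$ it follows that $\ln(b/\epsilon)\le\frac12\rho(\epsilon)\ln n$. Hence every admissible $\epsilon$, on either side of $b$, satisfies

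$$|\ln(\epsilon/b)|\le\ln(\epsilon/b)+\rho(\epsilon)\ln n.$$

The point $\epsilon^*$ minimizes the right side, so $|\ln(\epsilon^*/b)|\le\rho(\epsilon_0)\ln n\le1$. This proves the first claim. It also gives $n\tau(|\epsilon^*-b|)^2\le\Lambda R(f)$. The second claim follows from (4) and (5) at $\epsilon^*$. □

## 8. The Limits of Filtering

We first show that (1) has the optimal rate.

**Theorem 3:** Let the $\nu_i$ be independent and uniform on $[-b,b]$, and let $3\le z\le n$. For every filter there is a signal with $z(f)\le z$ and

$$\mathbf E\sum_i(\hat f_i-f_i)^2\ge(z-2)b^2/8.$$

**Proof:** Draw $f_1,\dots,f_{z-2}$ independently and uniformly from $\{0,b\}$, and set the remaining entries to zero. The zeros take two phrases. For $i\le z-2$, the sample $y_i$ falls in $[0,b]$ with probability $1/2$. The two values of $f_i$ are then equally likely given all the data, so the conditional squared error is at least $b^2/4$. □

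The loss in (6) is the square of the tail function. A smaller power would give finer control of small errors. With unlimited time, the first power is attainable, by an adaptation of Natarajan's counting argument.

**Proposition:** Let the noise be regular. Let $V(h)$ be the number of $i$ with $|y_i-h_i|>b$, and let $h$ minimize $V(h)+z(h)\log_2n$. With probability at least $1-n^{-c}$,

$$\sum_i\tau(|h_i-f_i|)\le C\inf_g\Big\{\sum_i\tau(|f_i-g_i|)+z(g)\log_2n\Big\}.$$

**Proof:** For any sequence $h$, put $k_i=\operatorname{sign}(f_i-h_i)\lfloor n\tau(|f_i-h_i|)\rfloor$. A parsing into $z$ phrases has at most $(n^2+1)^z$ patterns of lengths and sources. A pattern divides the indices into at most $z$ sets on which $h$ is constant. As one such constant varies, the corresponding $k_i$ move monotonically in $[-n,n]$, so they take at most $2n^2+1$ joint values. Hence sequences with $z(h)=z$ give at most $n^{Cz}$ vectors $k$.

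By (8), $V(h)$ is at least a sum of independent indicators, determined by $k$, with means $|k_i|/n$. By (9) and a union bound, with probability at least $1-n^{-c}/2$, every $h$ satisfies

$$\sum_i\tau(|h_i-f_i|)\le2V(h)+Cz(h)\log_2n.$$

Fix a $g$ that comes within a factor 2 of the infimum. By (8) and (9), with the same probability, $V(g)\le C(\sum_i\tau(|f_i-g_i|)+\log_2n)$. Comparing the minimizer with $g$ completes the proof. □

For edge exponent $\alpha$, exhaustive search thus attains the power $\alpha$, while our filter attains $2\alpha$. We now give evidence that $2\alpha$ is the limit for efficient filters.

Let $x^1,\dots,x^\ell$ be independent and uniform in $\{\pm1\}^N$, and put

$$G(i_1,\dots,i_\ell)=x^1_{i_1}\cdots x^\ell_{i_\ell}.$$

An *example* is a uniformly random tuple together with its value of $G$, flipped independently with probability $N^{-\eta}$.

**Assumption (sparse parity with noise):** For every $\ell\ge3$ and $0<\eta<1/4$, no randomized polynomial-time algorithm that is given $\lfloor N^{(1/2-\eta)\ell}\rfloor$ examples predicts $G$ at a fresh random tuple with probability $1-o(1)$.

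This is a partite, prediction form of the conjecture that noisy sparse parity equations are hard below the threshold $N^{\ell/2}$. Assumptions of this kind go back to Feige (2002), Alekhnovich (2003), and Applebaum, Barak and Wigderson (2010). Below, a polynomial-time filter may be randomized and may read polynomially many bits of each sample.

**Theorem 4:** For each $\alpha>0$ there is a constant $\kappa$ with the following property. Let $0<q<2\alpha$. Under the Assumption, no polynomial-time filter satisfies

$$\sum_i|\hat f_i-f_i|^q\le n^{o(1)}\inf_g\Big\{\sum_i|f_i-g_i|^q+z(g)\Big\} \tag{16}$$

with probability $1-o(1)$, uniformly over all signals and all independent noise of strength 1, edge exponent $\alpha$ and constant $\kappa$. For $\alpha=1$, this remains true if only uniform noise is allowed.

**Proof:** Suppose that such a filter exists. Choose $\eta$ small and $\ell$ large, so that

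$$(1/2+\eta)\,q/\alpha<1-1/\ell.$$

Put $n=N^\ell$, $M=\lfloor N^{(1/2-\eta)\ell}\rfloor$, $p=M/2n$ and $\lambda=p^{1/\alpha}$. Then $n\lambda^q\ge N^{1+\eta'}$ for some $\eta'>0$ and all large $N$.

*The signal.* List $G$ in lexicographic order, and write $G_j=x^j\otimes\cdots\otimes x^\ell$, with $G_{\ell+1}=(1)$. Each word $\pm G_j$ is a concatenation of $N$ words $\pm G_{j+1}$. Parse from left to right, splitting a word only if it has length greater than one and has not appeared before. At most $2\ell$ words are split, so $z(G)\le2\ell N$.

Let $F$ be obtained from $G$ by flipping each entry independently with probability $N^{-\eta}$. Put $f=\lambda F$ and $g=\lambda G$.

*The noise.* Let $V_i\in[0,1]$ have distribution function $v^\alpha$, and let $s_i$ be random signs, all independent. Independently for each $i$, put

$$y_i=\begin{cases}F_i\,(1+\lambda-2\lambda V_i)&\text{with probability }p,\\ s_i\,(1-\lambda)(1-V_i)&\text{otherwise.}\end{cases}$$

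Given $F$, the variables $\nu_i=y_i-f_i$ are independent and lie in $[-1,1]$. For large $N$ we have $\lambda\le1/4$ and $p\le1/2$. If $F_i=1$ and $\zeta\le1/2$, then

$$\Pr\{\nu_i<-1+\zeta\}=\frac{1-p}2\Big(\frac\zeta{1-\lambda}\Big)^\alpha,$$

$$\Pr\{\nu_i>1-\zeta\}=\min(\lambda,\zeta/2)^\alpha+\frac{1-p}2\Big(\frac{(\zeta-2\lambda)_+}{1-\lambda}\Big)^\alpha.$$

Both are within constant factors of $\zeta^\alpha$, with constants that depend only on $\alpha$. Larger $\zeta$ follows by monotonicity, and the case $F_i=-1$ by symmetry. So the noise has edge exponent $\alpha$, with $\kappa$ depending only on $\alpha$. For $\alpha=1$ it is exactly uniform.

*The reduction.* Generating $y$ requires $F_i$ only at the indices that fall in the first case. Draw their number from the binomial law with parameters $n$ and $p$. Take that many distinct tuples from the examples, in order of first appearance, each with its first label. Since $np=M/2\to\infty$ and $M=o(n)$, there are enough tuples with probability $1-o(1)$. Thus we can generate $y$, to any polynomial number of bits, with error $o(1)$ in total variation.

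With probability $1-o(1)$ there are at most $2nN^{-\eta}$ flips. Then (16) gives

$$\sum_i|\hat f_i-f_i|^q\le n^{o(1)}\big(2nN^{-\eta}(2\lambda)^q+2\ell N\big)=o(n\lambda^q).$$

Each $i$ at which the sign of $\hat f_i$ differs from $F_i$ contributes at least $\lambda^q$. Hence the sign of $\hat f$ agrees with $G$ at all but $o(n)$ tuples. This contradicts the Assumption. □

**Remark 3:** The signals in this proof are only approximately compressible. Theorem 4 shows that the power in the oracle inequality (15) cannot be lowered. We do not prove the corresponding statement for exactly compressible signals.

## 9. Conclusion

We constructed a polynomial-time compression algorithm that obeys the $L_\infty$ metric, and we bounded the residual noise of its Occam filter by the Lempel–Ziv size of the noise-free signal. For uniform noise, the mean squared error is optimal among all filters up to a factor $n^{o(1)}$. For regular noise in general, only the tails enter the bound. For power-law tails, if sparse parity with noise is hard, efficiency exactly doubles the power in the oracle inequality.

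We do not know whether the factor $e^{C\sqrt{\log n}}$ can be made polylogarithmic, or whether the upper tail bound in (2) can be dropped.
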